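\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,natbib,geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\id}{\mathds{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
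\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Aggregation functions with stochastically extremal couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whatever the marginal distributions of $n$ risks, one coupling makes their maximum largest in stochastic order. The same is true of the minimum, but not of the median or the sum. We determine all continuous increasing functions with this property. They are the weighted max--min functions of transformed coordinates in which each minimal path meets each minimal cut of the same or a lower level exactly once. Equivalently, they are generated from series--parallel formulas by three local moves, and some of them cannot be obtained by nesting maxima and minima of disjoint groups of risks. The same functions are characterized by the existence of smallest couplings. The property has a sharp gap: for any other continuous increasing function, there are two-point marginals for which no coupling attains more than a fraction $n/(n+1)$ of the worst-case tail probability at all thresholds. As a consequence, a coherent system has an extremal coupling for all marginals if and only if it is series--parallel. We also show that, among symmetric functions, only increasing transforms of order statistics have extremal couplings for all identical marginals.

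\textbf{Keywords}: multi-marginal optimal transport, stochastic order, order statistics, coherent systems, dependence uncertainty.
\end{abstract}

\section{Introduction}\label{sec:intro}

In risk aggregation and in reliability, the distribution of each component is often known while the dependence between components is not. Finding the worst case is then a multi-marginal optimal transport (OT) problem; see \citet{R13}. Its solution usually depends on the objective. For a sum, the pointwise bounds of \citet{M81} and \citet{FNS87} are in general attained by different couplings at different thresholds. The maximum is a well-known exception, since a single coupling is the worst case at every threshold \citep{LR76}.

We call a continuous increasing function $f:\R^n\to\R$ an \emph{aggregation function}. Let $\mathcal F(F_1,\dots,F_n)$ be the set of couplings of the distributions $F_1,\dots,F_n$, and write
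\begin{equation}\label{eq:M}
M(t)=\sup_{\bX\in\mathcal F(F_1,\dots,F_n)}\p(f(\bX)>t),\qquad t\in\R.
\end{equation}
A coupling is \emph{largest} for $f$ if it attains \eqref{eq:M} for every $t$. \emph{Smallest} couplings are defined in the same way with the infimum. A largest coupling maximizes the expectation of every increasing function of $f(\bX)$, as well as every monotone law-invariant risk measure of $f(\bX)$.

\citet{LSW26} study these couplings when $f$ is an order statistic $x_{(k)}$. They construct both of them for the maximum and the minimum with arbitrary marginals, and for every rank with identical marginals. For the intermediate ranks, they determine the marginals for which extremal couplings exist. We reverse the roles of the function and the marginals, and ask the following.
\begin{enumerate}[(a)]
\item Which aggregation functions have a largest coupling for all marginals, as the maximum does?
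\item How close can the other aggregation functions come to this property?
\item Which symmetric aggregation functions have a largest coupling for all identical marginals, as the order statistics do?
\end{enumerate}

First, we answer (a) completely (Theorems~\ref{thm:main} and~\ref{thm:moves}). A \emph{series--parallel formula} is an expression in $\wedge=\min$ and $\vee=\max$ in which each variable occurs at most once. One might expect the answer to consist of these formulas, applied to increasing transforms $g_i(x_i)$ of the coordinates. It is larger, because the formula may change with the threshold. The solutions of (a) are the aggregation functions of the form
\begin{equation}\label{eq:normal}
f(\bx)=\theta_{L+1}\vee\max_{1\le \ell\le L}\Big(\theta_\ell\wedge\phi_\ell\big(g_1(x_1),\dots,g_n(x_n)\big)\Big),
\end{equation}
where $\theta_1\ge\dots\ge\theta_{L+1}$ are constants and $\phi_1,\dots,\phi_L$ are series--parallel formulas, each obtained from the preceding one by rewriting a subformula in one of three ways:
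\begin{equation}\label{eq:moves}
\sigma\wedge\tau\to\sigma,\qquad
\sigma\to\sigma\vee\tau,\qquad
(\sigma\wedge\tau)\vee(\sigma'\wedge\tau')\to(\sigma\vee\sigma')\wedge(\tau\vee\tau').
\end{equation}
In the second move, $\tau$ may contain only variables that have not occurred earlier in the sequence. For these functions, $M$ is given by a minimum cut formula (Theorem~\ref{thm:greedy}). The class is invariant under reflection, so largest couplings always exist if and only if smallest couplings always exist.

Second, we answer (b) with a sharp gap. Suppose that, for all marginals supported on at most two points, some coupling attains a fixed fraction $c>n/(n+1)$ of \eqref{eq:M} at every threshold. Then $f$ has the form \eqref{eq:normal}, and the fraction $1$ is attained for all marginals. This fails for $c=n/(n+1)$ in every dimension (Proposition~\ref{prop:sharp}).

Third, we show that the solutions of (c) are exactly the increasing transforms of a single order statistic (Theorem~\ref{thm:order}). We also deduce from the answer to (a) which coherent systems have extremal couplings, and for which functions the worst-case Expected Shortfall (ES) is always the average of the worst-case Value-at-Risk (VaR).

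Section~\ref{sec:class} defines the class through its paths and cuts, and Section~\ref{sec:greedy} constructs the extremal couplings. Section~\ref{sec:obstructions} presents two patterns that rule out a largest coupling. Section~\ref{sec:main} contains the main step, which is to show that every function outside the class exhibits one of them. Section~\ref{sec:moves} derives \eqref{eq:normal}, Section~\ref{sec:applications} gives the applications, and Section~\ref{sec:conclusion} concludes.

\paragraph{Related literature.}
The existence results closest to ours concern a given function. For order statistics they are due to \citet{LR76}, \citet{CG92}, \citet{R92,R95} and \citet{LSW26}. \citet{W86} gives stochastic bounds for system lifetimes with given marginals. For a series--parallel system, extremal couplings arise by iterating those for the maximum and the minimum, and we regard this case as known. \citet[Proposition~8]{CW26} show, for a fixed bounded upper semicontinuous function of uniform variables, that a largest coupling exists if and only if integrating \eqref{eq:M} gives the worst-case mean. Our result identifies the aggregation functions that meet this criterion for all marginals. \citet{LWWZ23} consider another kind of universality, in which one bivariate copula is optimal for all marginals under a given distortion.

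Our tools come from discrete mathematics. \citet{G77} characterized series--parallel formulas by the intersections of their paths and cuts. The greedy argument of Section~\ref{sec:greedy} is of the kind used for series--parallel graphs by \citet{BBT85} and \citet{HT88}. Those papers characterize the networks and matrices on which a greedy algorithm succeeds, whereas we start from an arbitrary aggregation function and allow any coupling. The passage from a median decomposition to a weighted max--min representation is due to \citet{CW11}. The third move in \eqref{eq:moves} is the \emph{medial rule} of proof theory, and its combinatorial description goes back to \citet{S07} and \citet{DS16}.

\section{Single-intersection functions}\label{sec:class}

All random variables are defined on an atomless probability space. Monotonicity is understood in the weak sense and coordinatewise. We write $[n]=\{1,\dots,n\}$ and $\bR=[-\infty,\infty]$, and we set $\min\varnothing=\infty$ and $\sup\varnothing=\max\varnothing=-\infty$. The indicator vector of a set $A$ is $\one_A$, the left quantile function of $F$ is $F^{-1}$, and $\med$ is the median of three numbers. Unless stated otherwise, $n\ge2$.

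For an increasing set function $\nu:2^{[n]}\to\bR$, consider the weighted max--min function, or Sugeno integral,
\[
S_\nu(\bz)=\max_{A\subseteq[n]}\Big(\nu(A)\wedge\min_{i\in A}z_i\Big),\qquad \bz\in\bR^n.
\]
For $t\in\R$, it satisfies
\begin{equation}\label{eq:level}
S_\nu(\bz)>t\iff\nu(\{i:z_i>t\})>t,
\end{equation}
and the same holds with $\ge$ in all three places. A \emph{$t$-path} of $\nu$ is a minimal set $P$ with $\nu(P)>t$. A \emph{$t$-cut} is a minimal set $C$ with $\nu(C^c)\le t$. If $s\le t$, a $t$-path $P$ must meet an $s$-cut $C$, since otherwise $t<\nu(P)\le\nu(C^c)\le s$.

\begin{definition}\label{def:si}
The set function $\nu$ has the \emph{single-intersection property} if $|P\cap C|=1$ whenever $P$ is a $t$-path, $C$ is an $s$-cut and $s\le t$. A \emph{single-intersection function} is a function
\begin{equation}\label{eq:rep}
f(\bx)=S_\nu\big(g_1(x_1),\dots,g_n(x_n)\big),
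\end{equation}
where $\nu$ has this property and $g_1,\dots,g_n$ are increasing with values in $\bR$.
\end{definition}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}[(i)]
\item If the single-intersection property fails, it fails for a pair of levels $s<t$.
\item The single-intersection property is preserved under pointwise limits in $\bR$.
\item If $f$ is a single-intersection function on $\R^n$, so is its reflection $f^*(\bx)=-f(-\bx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $P$ is a $t$-path and $C$ is an $s$-cut with $s\le t$, then
\begin{equation}\label{eq:strict}
\nu(P\setminus\{i\})<\nu(P)\ \ (i\in P),\qquad
\nu(C^c)<\nu(C^c\cup\{i\})\ \ (i\in C),\qquad
\nu(C^c)<\nu(P).
\end{equation}
Conversely, under \eqref{eq:strict}, take real numbers $t<\nu(P)$ and $s>\nu(C^c)$ close enough to these two values. Then $s<t$, $P$ is a $t$-path and $C$ is an $s$-cut. This proves (i), and shows that the property fails exactly when \eqref{eq:strict} holds for some $P,C$ with $|P\cap C|\ge2$. This is an open condition on $\nu$, which gives (ii). For (iii), let $\nu^*(A)=-\nu(A^c)$. Passing from $\nu$ to $\nu^*$ exchanges $P$ and $C$ in \eqref{eq:strict}, and the two versions of \eqref{eq:level} give $S_{\nu^*}(\bz)=-S_\nu(-\bz)$. Hence $f^*$ has the form \eqref{eq:rep} with $\nu^*$ and the functions $x\mapsto-g_i(-x)$.
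\end{proof}

For an increasing Boolean function $\phi$ on the subsets of $[n]$, a \emph{path} is a minimal set $P$ with $\phi(P)=1$, and a \emph{cut} is a minimal set $C$ with $\phi(C^c)=0$. We use the following theorem of \citet{G77}; see also \citet[Theorem~4.10]{DS16}.

\begin{lemma}\label{lem:gurvich}
A nonconstant increasing Boolean function is given by a series--parallel formula if and only if each of its paths meets each of its cuts in exactly one element.
\end{lemma}

In particular, each series--parallel formula $\phi$ defines a single-intersection function: take $\nu(A)=\infty$ if $\phi(A)=1$ and $\nu(A)=-\infty$ otherwise. The next example shows that there are others.

\begin{example}\label{ex:bridge}
For $\theta\in\R$, let
\[
f(\bx)=(x_1\wedge x_2)\vee(x_3\wedge x_4)\vee\big(\theta\wedge(x_1\vee x_3)\wedge(x_2\vee x_4)\big).
\]
This is the lifetime of a bridge network whose middle component fails at the deterministic time $\theta$. We have $f=S_\nu$, where $\nu(A)$ is obtained by setting $x_i=\infty$ on $A$ and $x_i=-\infty$ elsewhere. With $ij$ standing for $\{i,j\}$, the paths and cuts are as follows.
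\begin{center}
\begin{tabular}{lll}
level & paths & cuts\\ \hline
$t\ge\theta$ & $12,\ 34$ & $13,\ 24,\ 14,\ 23$\\
$t<\theta$ & $12,\ 34,\ 14,\ 23$ & $13,\ 24$
\end{tabular}
\end{center}
A double intersection occurs only between a path of the lower level and a cut of the higher level, which Definition~\ref{def:si} allows. Thus $f$ is a single-intersection function. The sets $\{f>t\}$ depend on all four coordinates. They have a disjunction as their outer operation for $t\ge\theta$ and a conjunction for $t<\theta$. Hence $f$ is not one series--parallel formula in transformed coordinates.
\end{example}

\section{Construction of extremal couplings}\label{sec:greedy}

A largest coupling can be built by going through the thresholds from the top and placing tail events together along paths. By the single-intersection property, no choice made at a high threshold wastes probability at a lower one.

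\begin{theorem}\label{thm:greedy}
Let the aggregation function $f$ be a single-intersection function as in \eqref{eq:rep}. For all $F_1,\dots,F_n$, it has a largest and a smallest coupling. Moreover, with $q_i(t)=\p(g_i(X_i)>t)$ for $X_i\sim F_i$,
\begin{equation}\label{eq:mincut}
M(t)=1\wedge\min_{C\text{ a $t$-cut}}\ \sum_{i\in C}q_i(t),\qquad t\in\R.
\end{equation}
\end{theorem}

\begin{proof}
If $f(\bX)>t$, then $\{i:g_i(X_i)>t\}$ contains a $t$-path by \eqref{eq:level}, so it meets every $t$-cut. The union bound gives ``$\le$'' in \eqref{eq:mincut}. We prove attainment in three steps.

(a) Suppose that the marginals have finite support. The real line splits into finitely many intervals on each of which the functions $q_i$ and the family $\{A:\nu(A)>t\}$ are constant. Under any coupling, $\p(f(\bX)>t)$ is also constant on each interval. Choose one point from each, and label these points $t_1>\dots>t_J$.

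We form a list of weighted sets, initially empty. At any moment, let $w$ be the total weight of the list and $u_i$ the total weight of its sets containing $i$. Stage $j=1,\dots,J$ consists of the following loop. Put $R=\{i:u_i<q_i(t_j)\}$. If $w<1$ and $\nu(R)>t_j$, append a $t_j$-path $P\subseteq R$ with weight
\[
(1-w)\wedge\min_{i\in P}\big(q_i(t_j)-u_i\big),
\]
and repeat. Each repetition makes $w=1$ or removes an element from $R$, so the loop stops. Since $q_i(t_j)$ increases with $j$, we have $w\le1$ and $u_i\le q_i(t_j)$ throughout stage $j$.

Suppose that stage $j$ ends with $w<1$. Then $\nu(R)\le t_j$, so $R^c$ contains a $t_j$-cut $C$. Each set in the list is a $t$-path for some $t\ge t_j$, and hence meets $C$ exactly once. Therefore
\[
w=\sum_{i\in C}u_i=\sum_{i\in C}q_i(t_j).
\]
In all cases, the value of $w$ after stage $j$ is at least the right-hand side of \eqref{eq:mincut} at $t_j$.

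(b) Let $P_1,P_2,\dots$ be the final list, and take disjoint events $E_1,E_2,\dots$ whose probabilities are the weights. For each $i$, take a standard uniform variable $U_i$ that maps the events $E_r$ with $i\in P_r$, in the order of $r$, onto consecutive intervals starting at $0$. Put $X_i=F_i^{-1}(1-U_i)$. As $g_i$ is increasing, $\{g_i(X_i)>t\}=\{U_i<q_i(t)\}$ almost surely. Suppose that $P_r$ was appended at or before stage $j$. On $E_r$, we have $U_i<q_i(t_j)$ almost surely for all $i\in P_r$. Also $\nu(P_r)>t_j$, so $f(\bX)>t_j$ on $E_r$. By step (a), $\bX$ attains \eqref{eq:mincut} at each $t_j$, and hence at every threshold.

(c) Now let the marginals be arbitrary. For a fixed $t$, running steps (a) and (b) with the single stage $t$ proves \eqref{eq:mincut}. Take increasing maps $T_N:\R\to\R$ with finite range and $T_N(x)\to x$, and let $\bX^N$ be a largest coupling of the images of $F_1,\dots,F_n$ under $T_N$. By tightness, a subsequence converges in law to some $\bX\in\mathcal F(F_1,\dots,F_n)$. For any $\mathbf Y\in\mathcal F(F_1,\dots,F_n)$, the variable $f(T_N(Y_1),\dots,T_N(Y_n))$ is stochastically smaller than $f(\bX^N)$. Since $f$ is continuous and stochastic order is closed under weak convergence, $\bX$ is largest.

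Finally, $\bX$ is smallest for $f$ if and only if $-\bX$ is largest for $f^*$. Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

For the maximum, the paths are singletons, and the construction makes the upper tail events mutually exclusive, as in the tail counter-monotonic coupling of \citet{LSW26}. In Example~\ref{ex:bridge}, one coupling attains $1\wedge\big((q_1\wedge q_2)+(q_3\wedge q_4)\big)$ at all $t\ge\theta$ and $1\wedge(q_1+q_3)\wedge(q_2+q_4)$ at all $t<\theta$.

\section{Technical tool: Two-point obstructions}\label{sec:obstructions}

Let $f$ be an increasing function on a product of $n$ intervals. Choose $D\subseteq[n]$, freeze each coordinate outside $D$ at some value, and give each coordinate in $D$ a low value and a strictly larger high value. For $A\subseteq D$, let $h(A)$ be the value of $f$ when $A$ is the set of high coordinates. We call $h$ a \emph{trace} of $f$.

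\begin{definition}\label{def:obstruction}
A trace $h$ with $|D|\ge2$ is an \emph{obstruction} if there are $s,t\in\R$ such that one of the following holds.
\begin{enumerate}[(I)]
\item For all $A\subseteq D$,
\[
h(A)>s\iff A\ne\varnothing,\qquad\qquad h(A)>t\iff A=D.
\]
\item There is $o\in D$ such that, with $K=D\setminus\{o\}$, for all $A\subseteq D$,
\[
h(A)>s\iff (o\in A\text{ or }K\subseteq A),\qquad
h(A)>t\iff (o\in A\text{ and }A\cap K\ne\varnothing).
\]
\end{enumerate}
\end{definition}

In type (I), the high values should be spread out for the lower threshold and concentrated for the higher one. In type (II), the high values in $K$ are needed when $o$ is low for one threshold, and when $o$ is high for the other.

\begin{lemma}\label{lem:obstruction}
Suppose that $f$ has an obstruction with levels $s,t$, and let $\varepsilon\in(0,1/n]$. There are marginals, each supported on at most two points, such that $M(s),M(t)\in(0,n\varepsilon]$ and every coupling satisfies
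\[
\frac{\p(f(\bX)>s)}{M(s)}\wedge\frac{\p(f(\bX)>t)}{M(t)}\le\frac n{n+1}.
\]
For type (I), the right-hand side can be replaced by $2/3$.
\end{lemma}

\begin{proof}
Let $d=|D|$, and let the frozen coordinates be deterministic. Write $A$ for the random set of high coordinates and $c$ for the minimum of the two ratios.

For type (I), let each coordinate in $D$ be high with probability $\varepsilon$. Disjoint high events give $M(s)=d\varepsilon$, and equal ones give $M(t)=\varepsilon$. Under any coupling,
\[
\id_{\{f(\bX)>s\}}+(d-1)\id_{\{f(\bX)>t\}}\le|A|.
\]
Taking expectations yields $c\le d/(2d-1)\le2/3\le n/(n+1)$.

For type (II), let $o$ be high with probability $(d-1)\varepsilon$, and each coordinate in $K$ with probability $\varepsilon$. Making the high events of $K$ equal, and disjoint from that of $o$, gives $M(s)=d\varepsilon$. Letting them partition the high event of $o$ gives $M(t)=(d-1)\varepsilon$. Under any coupling,
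\[
(d-1)\id_{\{f(\bX)>s\}}+\id_{\{f(\bX)>t\}}\le(d-1)\id_{\{o\in A\}}+|A\cap K|.
\]
Taking expectations yields $c(d-1)(d+1)\le(d-1)d$, so $c\le d/(d+1)\le n/(n+1)$.
\end{proof}

\section{Characterization and the sharp gap}\label{sec:main}

We now show that a continuous increasing function without obstructions is a single-intersection function. We first work on $[0,1]^n$ and allow $n=1$. Let $\bx^{i\to a}$ be the vector $\bx$ with its $i$-th coordinate replaced by $a$. Following \citet{CW11}, we look for increasing functions $g_i:[0,1]\to\bR$ such that
\begin{equation}\label{eq:median}
f(\bx)=\med\big(f(\bx^{i\to0}),\,g_i(x_i),\,f(\bx^{i\to1})\big),\qquad \bx\in[0,1]^n,\ i\in[n].
\end{equation}
For increasing $f$, this identity has two immediate consequences.
\begin{enumerate}[(R1)]
\item For $t\in\R$, replacing $x_i$ by $\id_{\{g_i(x_i)>t\}}$ does not change whether $f(\bx)>t$.
\item If $f(\bx^{i\to0})<f(\bx)<f(\bx^{i\to1})$, then $g_i(x_i)=f(\bx)$.
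\end{enumerate}

\begin{lemma}\label{lem:si}
Let $f:[0,1]^n\to\R$ be continuous and increasing, without obstructions, and suppose that \eqref{eq:median} holds. Then $\nu(A)=f(\one_A)$ has the single-intersection property, and \eqref{eq:rep} holds.
\end{lemma}

\begin{proof}
Applying (R1) to each coordinate in turn shows that $f(\bx)>t$ if and only if $\nu(\{i:g_i(x_i)>t\})>t$. By \eqref{eq:level}, this is \eqref{eq:rep}.

Suppose that the single-intersection property fails. By Lemma~\ref{lem:basic}(i), there are $s<t$, a $t$-path $P$ and an $s$-cut $C$ such that $D=P\cap C$ has at least two elements. Give the coordinates in $D$ the values $0$ and $1$. Freeze those in $P\setminus C$ at $1$ and those in $C\setminus P$ at $0$. Freeze each $j\notin P\cup C$ at a value $\xi_j$ chosen as follows.

If the set $\{f>s\}$ does not depend on the $j$-th coordinate, let $\xi_j=0$. Otherwise, $f(\bx^{j\to0})\le s<f(\bx^{j\to1})$ for some $\bx$. By continuity, there is $\xi_j$ with
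\[
s<f(\bx^{j\to\xi_j})<t\wedge f(\bx^{j\to1}),
\]
and (R2) gives $s<g_j(\xi_j)<t$. In both cases, using (R1) in the second, $\xi_j$ can be replaced by $1$ when deciding whether $f>s$, and by $0$ when deciding whether $f>t$. Hence the resulting trace satisfies, for $A\subseteq D$,
\begin{align*}
h(A)>s&\iff\nu(C^c\cup A)>s\iff A\ne\varnothing,\\
h(A)>t&\iff\nu((P\setminus C)\cup A)>t\iff A=D,
\end{align*}
by the minimality of $C$ and $P$. This is an obstruction of type (I), a contradiction.
\end{proof}

The next lemma removes the assumption \eqref{eq:median}.

\begin{lemma}\label{lem:median}
If $f:[0,1]^n\to\R$ is continuous and increasing, without obstructions, then \eqref{eq:median} holds for some increasing $g_1,\dots,g_n$.
\end{lemma}

\begin{proof}
We use induction on $n$. By relabelling, it suffices to treat $i=n$. Write points as $(\by,m)$ with $\by\in[0,1]^{n-1}$, let $\nu(A)=f(\one_A)$ for $A\subseteq[n]$, and define
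\[
g_n(m)=\sup\{f(\by,m):\by\in[0,1]^{n-1},\ f(\by,0)<f(\by,m)\}.
\]
This function is increasing, and $g_n(m)\ge f(\by,m)$ whenever $f(\by,0)<f(\by,m)$. Identity \eqref{eq:median} follows if also $g_n(m)\le f(\by',m)$ whenever $f(\by',m)<f(\by',1)$. Suppose that this fails for some $m$ and $\by'$. Then there is $\by$ such that $f(\by,m)$ exceeds both $f(\by,0)$ and $f(\by',m)$. We can therefore choose $s<t$, neither of them a value of $\nu$, with
\begin{equation}\label{eq:bad}
f(\by,0)<t<f(\by,m)\qquad\text{and}\qquad f(\by',m)<s<f(\by',1).
\end{equation}

For $n=1$, this gives $t<f(m)<s$, which is impossible. For $n=2$, the vectors $\by,\by'$ are numbers $y>y'$. By continuity, there are $u<m<v$ with $f(y,u)=t$ and $f(y',v)=s$. Then
\[
f(y',u)<f(y',v)<f(y,u)<f(y,v),
\]
so the trace on $\{y',y\}\times\{u,v\}$ is an obstruction of type (I).

Let $n\ge3$. A \emph{section} of $f$ is obtained by freezing one coordinate. Its traces are traces of $f$. By the induction hypothesis, each section satisfies \eqref{eq:median} with its own inner functions, and Lemma~\ref{lem:si} applies to it. By \eqref{eq:bad}, the sets
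\[
O=\{\by:f(\by,0)\le t<f(\by,m)\}\qquad\text{and}\qquad O'=\{\by:f(\by,m)\le s<f(\by,1)\}
\]
are nonempty. We find an obstruction in four steps.

(a) Any $\by\in O$ and $\by'\in O'$ differ in every coordinate. Indeed, suppose that $y_j=y_j'$, and let $\tilde g_n$ be the inner function of the last coordinate in the section $x_j=y_j$. By (R1), $\by\in O$ forces $\tilde g_n(m)>t$, while $\by'\in O'$ forces $\tilde g_n(m)\le s$. This contradicts $s<t$.

(b) Each of $O$ and $O'$ contains exactly one vertex of the cube. Let $\by\in O$ and $j\in[n-1]$, and choose $l\in[n-1]\setminus\{j\}$. The points $(\by,0)$ and $(\by,m)$ lie in the section $x_l=y_l$. By (R1) for this section, we can replace $y_j$ by $0$ or by $1$ and stay in $O$. Doing this for each $j$ gives a vertex $\one_I\in O$, where $I\subseteq[n-1]$. The same argument at level $s$ gives a vertex of $O'$. By step (a), this vertex is $\one_J$ with $J=[n-1]\setminus I$, and there are no other vertices in $O$ or $O'$.

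(c) The neighbours of $\one_I$ are outside $O$, and those of $\one_J$ are outside $O'$. For each neighbour, monotonicity preserves one of the two defining inequalities, so the other one fails. This gives
\begin{align}
f(\one_{I\setminus\{j\}},m)&\le t, & f(\one_{J\cup\{j\}},m)&>s, && j\in I,\label{eq:I}\\
f(\one_{I\cup\{j\}},0)&>t, & f(\one_{J\setminus\{j\}},1)&\le s, && j\in J.\label{eq:J}
\end{align}
We also have $f(\one_I,m)>t$ and $f(\one_J,m)\le s$. By \eqref{eq:I}, the set $I$ is both a $t$-path and an $s$-cut of $A\mapsto f(\one_A,m)$. Lemma~\ref{lem:si} for the section $x_n=m$ gives $|I|=1$. We may assume that $I=\{1\}$, and we put $K=J\cup\{n\}=\{2,\dots,n\}$. From $\one_I\in O$, $\one_J\in O'$ and \eqref{eq:J}, we obtain for all $A\subseteq K$ that
\begin{equation}\label{eq:K}
\nu(A)>s\iff A=K,\qquad\qquad \nu(A\cup\{1\})>t\iff A\ne\varnothing.
\end{equation}

(d) Suppose first that $\nu(K)\le\nu(\{1\})$. Then $s<\nu(K)\le\nu(\{1\})\le t$. Together with \eqref{eq:K}, this shows that the trace $\nu$ is an obstruction of type (II) with $o=1$.

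Suppose next that $\nu(\{1\})<\nu(K)$. By \eqref{eq:K} and the choice of $t$, we have $s<\nu(K)$ and $\nu(\{1\})<t$. Hence there is $r$ with
\[
s\vee\nu(\{1\})<r<t\wedge\nu(K).
\]
Write points as $(x_1,\bw,x_n)$. For every $\bw\in\{0,1\}^J$,
\begin{equation}\label{eq:window}
f(0,\bw,m)\le f(\one_J,m)\le s<r<t<f(\one_I,m)\le f(1,\bw,m).
\end{equation}
By continuity, $f(\xi,\mathbf 0,m)=r$ for some $\xi$. In the section $x_n=m$, the inner function of the first coordinate equals $r$ at $\xi$ by (R2). Thus \eqref{eq:median} and \eqref{eq:window} give $f(\xi,\bw,m)=r$ for every $\bw\in\{0,1\}^J$. Now fix $\bw$, and consider the section that freezes $x_2$ at its value in $\bw$. By (R2) at the point $(\xi,\bw,m)$, its inner function of the first coordinate also equals $r$ at $\xi$. Therefore
\[
f(\xi,\bw,x_n)=\med\big(f(0,\bw,x_n),\,r,\,f(1,\bw,x_n)\big),\qquad x_n\in[0,1].
\]
The trace with $x_1$ frozen at $\xi$ and values $0,1$ on $K$ is thus $h(A)=\med(\nu(A),r,\nu(A\cup\{1\}))$. By \eqref{eq:K}, $h(A)=r$ for every nonempty proper subset $A$ of $K$. Moreover,
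\[
h(\varnothing)\le\nu(\{1\})<r<\nu(K)\le h(K).
\]
As $|K|\ge2$, this is an obstruction of type (I). Both cases contradict the assumption on $f$.
\end{proof}

For $c\in(0,1]$, call a coupling \emph{$c$-largest} if $\p(f(\bX)>t)\ge cM(t)$ for all $t\in\R$. We can now state the main result.

\begin{theorem}\label{thm:main}
For a continuous increasing function $f:\R^n\to\R$, the following are equivalent.
\begin{enumerate}[(i)]
\item A largest coupling exists for all marginals.
\item A smallest coupling exists for all marginals.
\item For some $c>n/(n+1)$, a $c$-largest coupling exists whenever each marginal is supported on at most two points.
\item $f$ has no obstruction.
\item $f$ is a single-intersection function.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:greedy} shows that (v) implies (i) and (ii). Clearly (i) implies (iii), and (iii) implies (iv) by Lemma~\ref{lem:obstruction}.

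Assume (iv). After rescaling, Lemmas~\ref{lem:si} and~\ref{lem:median} give a representation \eqref{eq:rep} on each cube $[-N,N]^n$, with a single-intersection set function $\nu_N$ and increasing functions $g_{i,N}$. Extend each $g_{i,N}$ to $\R$ by its values at the endpoints. Since $\bR$ is compact, Helly's selection theorem gives a subsequence along which $\nu_N\to\nu$ and $g_{i,N}\to g_i$ pointwise for all $i$. The limits are increasing, and $\nu$ has the single-intersection property by Lemma~\ref{lem:basic}(ii). As $S_\nu(\bz)$ is jointly continuous in $\nu$ and $\bz$, \eqref{eq:rep} holds on $\R^n$. This proves (v).

Finally, if (ii) holds, then $f^*$ satisfies (i), and hence (v). By Lemma~\ref{lem:basic}(iii), so does $f$.
\end{proof}

The constant in (iii) cannot be lowered in any dimension.

\begin{proposition}\label{prop:sharp}
For every $n\ge2$, there is an aggregation function that is not a single-intersection function but has an $n/(n+1)$-largest coupling for all marginals.
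\end{proposition}

\begin{proof}
Let $d=n-1$, and for $x\in\R$ and $\by\in\R^d$ put
\[
f(x,\by)=\med\Big(\med\big(-1,\ \min_jy_j-2,\ 0\big),\ \ x,\ \ \med\big(0,\ \max_jy_j,\ 1\big)\Big).
\]
This function takes values in $[-1,1]$. For $s\in[-1,0)$ and $t\in[0,1)$,
\[
f>s\iff\big(x>s\text{ or }\min_jy_j>s+2\big),\qquad
f>t\iff\big(x>t\text{ and }\max_jy_j>t\big).
\]
The trace on $\{-1,1\}\times\{0,2\}^d$ is an obstruction of type (II), so $f$ is not a single-intersection function.

Fix marginals $F,G_1,\dots,G_d$. We write couplings as $X=F^{-1}(1-U)$ and $Y_j=G_j^{-1}(1-V_j)$, with standard uniform $U$ and $V_j$. Put $a(r)=1-F(r)$ and $b(s)=\min_j(1-G_j(s+2))$. The coupling $\pi_1$ given by $V_j=1-U$ attains $M(s)=1\wedge(a(s)+b(s))$ for all $s\in[-1,0)$. We construct a coupling $\pi_2$ that attains $M(t)$ for all $t\in[0,1)$ and at least $(d/n)M(s)$ for all $s\in[-1,0)$.

If $a(0)\ge d\,b(-1)$, let $\pi_2$ be a largest coupling for $x\wedge\max_jy_j$, which exists by Theorem~\ref{thm:greedy}. It attains $M(t)$. Since $a(s)\ge d\,b(s)$, it also gives $\p(f>s)\ge a(s)\ge(d/n)(a(s)+b(s))$.

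If $a(0)<d\,b(-1)$, split $\{U<a(0)\}$ into events $E_1,\dots,E_d$ of equal probability, and set
\[
\gamma=\big(b(-1)-a(0)/d\big)\wedge\big(1-a(0)\big).
\]
Choose $V_j$ equal to $1-U$ on $\{U>1-\gamma\}$, and with values in $(\gamma,\gamma+a(0)/d)$ on $E_j$. On $E_j$ we have $V_j<b(-1)$, and so $Y_j>1$. Hence $\p(f>t)=a(t)=M(t)$. Using $a(s)\ge a(0)$ and $b(s)\le b(-1)$, we also get
\[
\p(f>s)\ge1\wedge\big(a(s)+(\gamma\wedge b(s))\big)\ge1\wedge\Big(a(s)+\big(b(s)-a(s)/d\big)_+\Big)\ge\frac dnM(s).
\]
The last step uses $a+(b-a/d)_+\ge a+(d/n)(b-a/d)=(d/n)(a+b)$.

Mix $\pi_1$ and $\pi_2$ with weights $1/(n+1)$ and $n/(n+1)$. The mixture attains a fraction at least $n/(n+1)$ of $M(t)$, and at least $(1+d)/(n+1)=n/(n+1)$ of $M(s)$. At thresholds outside $[-1,1)$, all couplings give the same probability.
\end{proof}

\begin{remark}\label{rem:continuity}
Continuity is needed in Theorem~\ref{thm:main}. The probability of a closed set attains its supremum over couplings, so $\id_{\{x_1+x_2\ge0\}}$ has a largest coupling for all marginals. It is not of the form \eqref{eq:rep}, since a half-plane with slanted boundary is not a finite union of products of intervals.
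\end{remark}

\section{Generation from series--parallel formulas}\label{sec:moves}

We next turn Definition~\ref{def:si} into a recipe that produces the whole class. Two series--parallel formulas define the same Boolean function exactly when they agree up to associativity and commutativity \citep[Theorem~4.8]{DS16}, and we identify such formulas. Write $V(\phi)$ for the set of variables of $\phi$. The paths of $\sigma\vee\tau$ are those of $\sigma$ and those of $\tau$. The paths of $\sigma\wedge\tau$ are the unions of a path of $\sigma$ and a path of $\tau$. Cuts obey the dual rules. In particular, each variable lies in a path and in a cut.

A \emph{derivation} is a finite sequence of series--parallel formulas in which each formula arises from the preceding one by a move in \eqref{eq:moves}, with the restriction on new variables stated there. The following lemma is the description of the medial rule by \citet{S07} and \citet[Section~7]{DS16}, expressed in terms of paths. We include a proof for completeness.

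\begin{lemma}\label{lem:medial}
Let $\phi,\psi$ be series--parallel formulas with $V(\phi)=V(\psi)$. If every path of $\phi$ is a path of $\psi$, then $\psi$ can be reached from $\phi$ by the third move in \eqref{eq:moves} alone.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gurvich}, a cut $C$ of $\psi$ meets each path of $\phi$ exactly once. Every element of $C$ lies in such a path, so $C$ is a minimal set meeting all of them, that is, a cut of $\phi$. Thus the hypothesis also holds after exchanging $\wedge$ with $\vee$ and $\phi$ with $\psi$. The third move is invariant under this duality.

We use induction on the number of variables, the case of one variable being trivial. Let $\phi|_W$ denote $\phi$ with the variables outside $W$ set to $0$. Its paths are the paths of $\phi$ contained in $W$. If $\psi=\psi_1\vee\psi_2$, each path of $\phi$ lies in $V(\psi_1)$ or in $V(\psi_2)$. Hence $\phi=\phi|_{V(\psi_1)}\vee\phi|_{V(\psi_2)}$, and the induction hypothesis applies to both parts. The case $\phi=\phi_1\wedge\phi_2$ is dual.

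In the remaining case, $\phi=\phi_1\vee\phi_2$ and $\psi=\psi_1\wedge\psi_2$. Put $\psi_{ab}=\psi_b|_{V(\phi_a)}$ for $a,b\in\{1,2\}$. Each path of $\phi_a$ is the union of a path of $\psi_{a1}$ and a path of $\psi_{a2}$. So $\psi_{ab}$ is series--parallel, with the nonempty variable set $V(\phi_a)\cap V(\psi_b)$. The induction hypothesis takes $\phi_a$ to $\psi_{a1}\wedge\psi_{a2}$, and $\psi_{1b}\vee\psi_{2b}$ to $\psi_b$. The single move
\[
(\psi_{11}\wedge\psi_{12})\vee(\psi_{21}\wedge\psi_{22})\to(\psi_{11}\vee\psi_{21})\wedge(\psi_{12}\vee\psi_{22})
\]
joins these two stages.
\end{proof}

\begin{theorem}\label{thm:moves}
A function is a single-intersection function if and only if it has the form \eqref{eq:normal}, where $L\ge0$, the sequence $\phi_1,\dots,\phi_L$ is a derivation, $\theta_1\ge\dots\ge\theta_{L+1}$ belong to $\bR$, and $g_1,\dots,g_n$ are increasing with values in $\bR$.
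\end{theorem}

\begin{proof}
\underline{The ``if'' direction}. Let $\nu(A)=\theta_{L+1}\vee\max\{\theta_\ell:\phi_\ell(A)=1\}$. Comparing level sets shows that \eqref{eq:normal} equals \eqref{eq:rep}. Each move increases the Boolean function. Hence $\id_{\{\nu>t\}}$, when nonconstant, is the last $\phi_\ell$ with $\theta_\ell>t$. If $s\le t$ and both a $t$-path and an $s$-cut exist, then the Boolean functions at both levels are nonconstant. It therefore suffices to show that a path $P$ of $\phi_k$ meets a cut of $\phi_\ell$ exactly once for $k\le\ell$.

For one move $\phi\to\psi$ and a path $Q$ of $\phi$, the set $Q\cap V(\psi)$ is a path of $\psi$. This is immediate for the rewritten subformula, and the rules for paths carry it through the enclosing operations. A deleted variable never returns, so iteration shows that $P\cap V(\phi_\ell)$ is a path of $\phi_\ell$. Lemma~\ref{lem:gurvich} gives the claim.

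\underline{The ``only if'' direction}. Let $\theta_1>\dots>\theta_{L+1}$ be the values of $\nu$, and put $\phi_\ell=\id_{\{\nu\ge\theta_\ell\}}$ for $\ell\le L$. By Lemma~\ref{lem:gurvich}, each $\phi_\ell$ is series--parallel, and \eqref{eq:normal} holds by \eqref{eq:level}. It remains to insert moves between $\phi_\ell$ and $\phi_{\ell+1}$. The inserted formulas are at most $\phi_{\ell+1}$, so giving them the weight $\theta_{\ell+1}$ leaves \eqref{eq:normal} unchanged.

We first check that no variable returns. Suppose that $i\in V(\phi_k)\cap V(\phi_\ell)$ with $k<\ell$. Take a path $P$ of $\phi_k$ and a cut $C$ of $\phi_\ell$, both containing $i$. Then $P\cap C=\{i\}$. For $k\le j\le\ell$, we get $\phi_j(P)=1$ and $\phi_j(P\setminus\{i\})\le\phi_\ell(C^c)=0$, so $i\in V(\phi_j)$.

Now let $\phi=\phi_\ell$, $\psi=\phi_{\ell+1}$ and $W=V(\phi)\cap V(\psi)$. A path $P$ of $\phi$ meets each cut of $\psi$ exactly once, and each element of $P\cap W$ lies in such a cut. Hence $P\cap W$ is a path of $\psi$. Obtain $\phi'$ from $\phi$ by setting the variables outside $W$ to $1$, and let $\psi'=\psi|_W$. The paths of $\phi'$ are the minimal ones among the sets $P\cap W$. Being paths of $\psi$, all these sets are nonempty and minimal. They cover $W$, and they are paths of $\psi'$. Thus $V(\phi')=V(\psi')=W$, and Lemma~\ref{lem:medial} takes $\phi'$ to $\psi'$.

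When a variable of a series--parallel formula is set to $1$ and the result is nonconstant, the largest subformula that becomes constant is one side of a conjunction, and it is deleted. So $\phi'$ is reached from $\phi$ by the first move. Dually, $\psi$ is reached from $\psi'$ by the second move. The added variables belong to $V(\psi)\setminus V(\phi)$, and they have not occurred earlier because no variable returns.
\end{proof}

Example~\ref{ex:bridge} is the derivation consisting of one medial move, with weights $\infty$, $\theta$ and $-\infty$.

\section{Order statistics, coherent systems and risk measures}\label{sec:applications}

\subsection{Order statistics}

Let $x_{(k)}$ be the $k$-th smallest coordinate of $\bx$. For identical marginals, $x_{(k)}$ has a largest and a smallest coupling; see \citet{R92} and \citet[Proposition~13]{LSW26}. This property characterizes order statistics.

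\begin{theorem}\label{thm:order}
For a symmetric aggregation function $f$, the following are equivalent.
\begin{enumerate}[(i)]
\item A largest coupling exists whenever $F_1=\dots=F_n$.
\item A smallest coupling exists whenever $F_1=\dots=F_n$.
\item $f(\bx)=g(x_{(k)})$ for some $k\in[n]$ and some continuous increasing $g:\R\to\R$.
\end{enumerate}
Moreover, $f$ has a largest coupling for all marginals if and only if (iii) holds with $k\in\{1,n\}$.
\end{theorem}

\begin{proof}
The cited result shows that (iii) implies (i) and (ii). By reflection, it suffices to derive (iii) from (i). Let $g(a)=f(a,\dots,a)$. If $g$ is constant, so is $f$, and we exclude this case. For $a\le b$, let $h_j(a,b)$ be the value of $f$ at a point with $j$ coordinates equal to $b$ and the others equal to $a$.

Fix $a<b$, and suppose that $h_{j-1}<h_j$ and $h_{l-1}<h_l$ for some $1\le j<l\le n$. Let each $X_i$ equal $b$ with probability $j/n$ and $a$ otherwise. The number $N$ of coordinates equal to $b$ has mean $j$. A largest coupling maximizes both $\p(N\ge j)$ and $\p(N\ge l)$. A uniformly random $j$-subset gives $\p(N\ge j)=1$, so a largest coupling has $N=j$ almost surely. But comonotonicity gives $\p(N\ge l)>0$, a contradiction.

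Hence, on the set $\Gamma=\{(a,b):g(a)<g(b)\}$, there is exactly one index $j$ with $h_{j-1}(a,b)<h_j(a,b)$. By continuity, it is locally constant. Any two points $(a,b)$ and $(a',b')$ of $\Gamma$ are joined to $(a\wedge a',b\vee b')$ by segments in $\Gamma$, so $j$ is constant. We conclude that $h_{j-1}(a,b)=g(a)$ and $h_j(a,b)=g(b)$ for all $a\le b$, the case $g(a)=g(b)$ being trivial. With $k=n-j+1$, symmetry and monotonicity give
\[
g(x_{(k)})=h_j(x_{(1)},x_{(k)})\le f(\bx)\le h_{j-1}(x_{(k)},x_{(n)})=g(x_{(k)}).
\]

For the last statement, sufficiency follows from Theorem~\ref{thm:greedy}. Conversely, if a largest coupling always exists, then (iii) holds and $f$ has no obstruction. Take $(a,b)\in\Gamma$, and apply Lemmas~\ref{lem:si} and~\ref{lem:median} on $[a,b]^n$. At the level $g(a)$, all sets of size $n-k+1$ are paths and all sets of size $k$ are cuts. The single-intersection property forces $k\in\{1,n\}$.
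\end{proof}

\begin{remark}
Symmetry is needed here. If $x_1\wedge x_2\le f(x_1,x_2)\le x_1$, then the comonotonic coupling is largest for all identical marginals, because it makes $f(\bX)=X_1$.
\end{remark}

\subsection{Coherent systems}

A system with a nonconstant increasing structure function $\phi$ and component lifetimes $\bx$ has the lifetime $f(\bx)=\max_P\min_{i\in P}x_i$, where $P$ ranges over the paths of $\phi$.

\begin{corollary}\label{cor:systems}
The lifetime of a system has a largest coupling for all marginals if and only if the system is series--parallel. The same holds for smallest couplings. For any other system, there are marginals supported on at most two points that admit no $c$-largest coupling with $c>2/3$.
\end{corollary}

\begin{proof}
Series--parallel systems are covered by Theorem~\ref{thm:greedy}. For any other system, Lemma~\ref{lem:gurvich} gives a path $P$ and a cut $C$ with $|P\cap C|\ge2$. Freeze the coordinates in $P\setminus C$ at $1$, those in $C\setminus P$ at $0$, and those outside $P\cup C$ at $1/2$. With the values $0$ and $1$ on $P\cap C$, the trace is an obstruction of type (I) with $s=0$ and $t=1/2$. Now apply Lemma~\ref{lem:obstruction} and Theorem~\ref{thm:main}.
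\end{proof}

The bridge network shows how fine the distinction is. It has extremal couplings for all laws of its four outer components when the middle lifetime is deterministic. This can fail when the middle lifetime takes two values.

\subsection{Expected Shortfall and the mean}

Let $\VaR_\beta(Y)=\inf\{t:\p(Y>t)\le\beta\}$ and $\ES_\alpha(Y)=\alpha^{-1}\int_0^\alpha\VaR_\beta(Y)\,\dd\beta$ for $\alpha\in(0,1]$, so that $\ES_1$ is the mean. Averaging the worst-case VaR gives an upper bound on the worst-case ES. \citet[Theorems~6 and~7]{LSW26} determine the marginals for which this bound is sharp for an order statistic. We determine the functions for which it is always sharp. The answer does not depend on the level $\alpha$.

\begin{corollary}\label{cor:es}
Fix $\alpha\in(0,1]$. An aggregation function $f$ satisfies
\begin{equation}\label{eq:es}
\sup_{\bX\in\mathcal F(F_1,\dots,F_n)}\ES_\alpha(f(\bX))
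=\frac1\alpha\int_0^\alpha\sup_{\bX\in\mathcal F(F_1,\dots,F_n)}\VaR_\beta(f(\bX))\,\dd\beta
\end{equation}
for all marginals with bounded support if and only if it is a single-intersection function.
\end{corollary}

\begin{proof}
A largest coupling attains every supremum in \eqref{eq:es}, which proves sufficiency. Suppose that $f$ is not a single-intersection function. It has an obstruction by Theorem~\ref{thm:main}. Take the marginals of Lemma~\ref{lem:obstruction} with $\varepsilon=\alpha/n$. Their joint laws form a compact polytope, so some $\bX$ attains the left-hand side of \eqref{eq:es}. We have $\VaR_\beta(Y)>r$ if and only if $\p(Y>r)>\beta$. Hence the right-hand side of \eqref{eq:es} exceeds the left-hand side by
\[
\frac1\alpha\int_\R\Big(\big(\alpha\wedge M(r)\big)-\big(\alpha\wedge\p(f(\bX)>r)\big)\Big)\,\dd r.
\]
The integrand is a nonnegative right-continuous step function. Since $M(s),M(t)\le\alpha$, Lemma~\ref{lem:obstruction} shows that it is positive at $s$ or at $t$. Thus \eqref{eq:es} fails.
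\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the continuous increasing functions for which dependence uncertainty always has a worst case in stochastic order. They are described by one intersection condition (Theorem~\ref{thm:main}) and generated by three moves (Theorem~\ref{thm:moves}). Every other such function loses at least a fraction $1/(n+1)$ of the worst-case tail probability at some threshold, already for two-point marginals. Among symmetric functions, the existence results for the maximum, the minimum and identically distributed order statistics cover all cases, up to increasing transforms (Theorem~\ref{thm:order}). Our proofs use both continuity and monotonicity. The classification of continuous costs that are not monotone remains open.

\end{document}
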